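# On the Conservation Laws of the Polar Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polar transformation conserves the conditional Shannon entropy and a conditional Rényi entropy of every order. We determine what else it conserves. Consider a real functional of binary sources with finite side information that is conserved for every pair of inputs and does not decrease when noise is added to the source bit. With no continuity assumption, we prove that it is, uniquely, a constant plus a nonnegative mixture of the conditional Rényi entropies and five further quantities: the probability that the bit is undetermined, the worst-case min-entropy, and three indicator functions. Consequently, the Rényi entropies of positive order are the only such functionals that are normalized, continuous and polarizing.

## I. Introduction

Channel and source polarization [1], [2] rest on a conservation law: the two outputs of the polar transformation carry the same total conditional entropy as its two inputs. Zheng, Liu and Ling [3] found that a conditional Rényi entropy of any order obeys the same law and also polarizes, although different orders may disagree about which sub-channels are good. The transformation thus has a continuum of conserved quantities. Are there any others?

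A *source* $W$ is the joint distribution of a bit $X$ and side information $Y$ on a finite alphabet. Outputs of probability zero are discarded. An output $y$ has *weight* $w_y=P_Y(y)$ and *level* $p_y=\min_xP_{X|Y}(x|y)$. From independent sources $V=(X_1;Y_1)$ and $W=(X_2;Y_2)$, the transformation forms
$$V\boxminus W=(X_1\oplus X_2;\,Y_1,Y_2),\qquad V\boxplus W=(X_2;\,Y_1,Y_2,X_1\oplus X_2).$$
Logarithms are to base 2.

**Definition 1** (conditional Rényi entropy [3], [4]). With the convention $0^\alpha=0$, let
$$H_\alpha(W)=\frac1{1-\alpha}\log\frac{\sum_{x,y}P_{X,Y}(x,y)^\alpha}{\sum_yP_Y(y)^\alpha}.$$
At $\alpha=1,\infty$ we take limits, so that $H_\alpha(W)$ is continuous in $\alpha\in[0,\infty]$.

**Definition 2** (conservation law). A real function $\Phi$ on sources is a *conservation law* if:

- **(C)** $\Phi(V\boxminus W)+\Phi(V\boxplus W)=\Phi(V)+\Phi(W)$ for all $V,W$.
- **(M)** $\Phi(V)\le\Phi(W)$ whenever some bijection from the outputs of $V$ to those of $W$ preserves weights and does not decrease levels.

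Condition (M) says that adding a noise bit to $X$, whose bias may depend on $Y$, cannot reduce $\Phi$.

Earlier work has examined particular functionals. Gallager's $E_0$ [5] and the varentropy [6] satisfy (C) only as inequalities. Goela and Raginsky [7] treat expectations of convex functions of the posterior, and Hirche [8] gives another proof that $H_\alpha$ polarizes. Nasser [9] showed that the probability of a noiseless output is a martingale, and computed the recursion of the least positive level.

The closest characterization theorems are due to Mu et al. [10] and, for conditional entropies, to Rubboli, Haapasalo and Tomamichel [11]. The latter admit all finite alphabets for $X$, and assume additivity under products and monotonicity under processing of $Y$. That last axiom excludes $H_\alpha$ for $\alpha\ne1$. In our problem $X$ is always one bit, so no product axiom is available. For a function of the erasure probability of an erasure channel, (C) is Hosszú's functional equation [12].

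To describe the answer, put
$$H_{\rm e}(W)=\Pr(p_Y>0),\qquad H_{\rm w}(W)=-\log\max_{x,y}P_{X|Y}(x|y).$$
Define the *type* $\tau(W)$ to be 0 if all levels are 0, 1 if some but not all are 0, 3 if all are $1/2$, and 2 otherwise. We prove that the conservation laws are exactly
$$\Phi=\int_{[0,\infty]}H_\alpha\,d\mu(\alpha)+b_{\rm e}H_{\rm e}+b_{\rm w}H_{\rm w}+g(\tau),\tag{1}$$
where $\mu$ is a finite nonnegative measure, $b_{\rm e},b_{\rm w}\ge0$, and $g$ is nondecreasing. This yields a converse to the polarization theorem of [3], and the corresponding classification for symmetric channels.

The proof first obtains a mixture of Rényi entropies from erasure sources, by using the transformation to sort. It then shows that, on sources of type 1, this mixture can be wrong only at the Shannon order.

## II. Conservation Laws of the Polar Transformation

### A. The Basic Transformation

Write $\bar p=1-p$ and $p*p'=p\bar p'+\bar pp'$. Two outputs with weights and levels $(w,p)$ and $(w',p')$ give the output $(ww',p*p')$ of $V\boxminus W$, and the outputs
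$$\Big(ww'(1-p*p'),\ \frac{pp'}{1-p*p'}\Big),\qquad\Big(ww'(p*p'),\ \frac{\min(p\bar p',\bar pp')}{p*p'}\Big)\tag{2}$$
of $V\boxplus W$.

**Lemma 1.** *Every function of the form (1) is a conservation law. Every conservation law is unchanged when independent side information is adjoined to a source.*

*Proof.* Each term of (1) plainly satisfies (M), and $H_\alpha$ satisfies (C) by the chain rule [3]. By (2), input values $x,x'$ of $H_{\rm e}$ become $x+x'-xx'$ and $xx'$. Least levels $p,p'$ become $p*p'$ and $pp'/(1-p*p')$, as in [9]. The product of the two largest posteriors therefore remains $\bar p\bar p'$, which is (C) for $H_{\rm w}$. The output types are the maximum and the minimum of the input types.

Let $D_P$ have weight distribution $P$ and all levels 0. Then (C) gives $2\Phi(D_{P\otimes Q})=\Phi(D_P)+\Phi(D_Q)$. Taking $Q$ trivial shows that $\Phi$ is constant on type 0. Now $W\boxplus D_Q$ has type 0, so $\Phi(W\boxminus D_Q)=\Phi(W)$, which is the second claim. ∎

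This invariance permits a convenient notation. For $w>0$, let $[w]$ be the function $\alpha\mapsto w^\alpha$ on $[0,\infty)$, and let $[0]=0$. A finite sum of such functions determines its multiset of positive weights. Let $\mathcal K$ be the set of quotients of these sums, with nonzero denominator. It is closed under addition, multiplication and division, but not under subtraction. It contains the nonnegative rationals and
$$\theta=2[1/2]=2^{1-\alpha}.$$

We write a source as the formal sum $\sum_y[w_y]\langle p_y\rangle$. Conversely, any nonzero finite sum $W=\sum_pc_p\langle p\rangle$ with $c_p\in\mathcal K$ defines a source, by clearing denominators and normalizing the weights. By Lemma 1, $\Phi(W)$ is well defined and $\Phi(cW)=\Phi(W)$ for nonzero $c\in\mathcal K$. Condition (M) says that moving an amount $c\in\mathcal K$ to a higher level does not decrease $\Phi$.

Both operations are bilinear. Put
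$$|W|=\sum_pc_p,\qquad W^\#=\sum_pc_p([p]+[\bar p]).$$
Then $|V\boxminus W|=|V||W|$ and $|V\boxplus W|=(V\boxminus W)^\#$, and $W^\#/|W|$ lies between $1$ and $\theta$.

Let $D=\langle0\rangle$ and $U=\langle1/2\rangle$. For nonzero $a\in\mathcal K$, we call $E_a=aD+U$ an *erasure source*. By (2),
$$W\boxminus E_a=aW+|W|U,\qquad W\boxplus E_a=aW^\#D+\theta W.\tag{3}$$

### B. Erasure Sources

Fix a conservation law $\Phi$. It is bounded, since $\Phi(D)\le\Phi\le\Phi(U)$. Let $m_0$ and $m_1$ be its infimum and supremum on type 1. For $W,T$ of type 1, (C) gives
$$\Phi(W\boxminus T)\le\Phi(W)+\Phi(T)-m_0,\qquad\Phi(W\boxplus T)\ge\Phi(W)+\Phi(T)-m_1.\tag{4}$$

Both $m_0$ and $m_1$ are approached by erasure sources. For $m_1$, raise all positive levels to $1/2$. For $m_0$, note that (M) gives $\Phi(W\boxminus W)\ge\Phi(W)$, so $\Phi(W\boxplus W)\le\Phi(W)$. The source $W\boxplus W$ has an output of level $1/2$, and we lower all other levels to 0.

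Also,
$$a-a'\in\mathcal K\quad\Longrightarrow\quad\Phi(E_a)\le\Phi(E_{a'}),\tag{5}$$
because $E_a/(1+a)$ becomes $E_{a'}/(1+a')$ on moving the amount $(a-a')/((1+a)(1+a'))$ to level $1/2$. The next lemma replaces this algebraic condition by an inequality between functions.

**Lemma 2.** *If $a(\alpha)\ge2^{\delta(1+\alpha)}a'(\alpha)$ for some $\delta>0$ and all $\alpha\ge0$, then $\Phi(E_a)\le\Phi(E_{a'})$.*

We need a special case of Handelman's theorem on positive multiples of polynomials [13], which we derive from Pólya's theorem. Let $\Gamma$ be a finitely generated subgroup of the positive reals. A *character* is a homomorphism $\chi:\Gamma\to\mathbb R_{>0}$. It extends to sums of the $[w]$, $w\in\Gamma$, and to their quotients.

**Proposition 1.** *Let $A,B$ be nonzero sums of the $[w]$, $w\in\Gamma$, and let $\gamma>1$. If $\chi(A)\ge\gamma\chi(B)$ for every character, then $A-B\in\mathcal K$.*

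*Proof.* Identify $\Gamma$ with $\mathbb Z^d$. Let $v_1,\dots,v_n$ be the elements occurring in $A$ or $B$, with multiplicities $A_i,B_i$. Consider the binomials $x^u-x^{u'}$ with $u,u'\in\mathbb N^n$ and $\sum(u_i-u'_i)(1,v_i)=0$. They are homogeneous and vanish under the substitution $x_i=[v_i]$.

Let $x$ be a common zero in the standard simplex, with support $I$. The numbers $\ln x_i$, $i\in I$, satisfy all integer relations among the $(1,v_i)$, $i\in I$. Hence $\ln x_i=\ell_0(v_i)$ on $I$ for some affine $\ell_0$. No nontrivial nonnegative combination of the $(1,v_i)$, $i\notin I$, lies in the span of the others. Otherwise an integer relation of this kind would give a binomial with exactly one term vanishing at $x$. By separation, some affine $\ell_1$ vanishes at $v_i$ for $i\in I$ and is positive at the other $v_i$.

Thus $x_i=\lim_{s\to\infty}e^{(\ell_0-s\ell_1)(v_i)}$ for all $i$. The hypothesis gives $\sum A_ix_i\ge\gamma\sum B_ix_i$, so $F(x)=\sum(A_i-B_i)x_i>0$.

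By compactness, adding to $F$ a large integer multiple of a finite sum of squared binomials makes it positive on the whole simplex. Homogenize with powers of $\sum x_i$. Pólya's theorem [14] states that a form positive on the simplex has nonnegative coefficients after multiplication by a power of $\sum x_i$. Substituting $x_i=[v_i]$ shows that $(\sum[v_i])^N(A-B)$ has nonnegative integer coefficients for some $N$. ∎

*Proof of Lemma 2.* Fix $\epsilon>0$ and choose $t_0$ with $\Phi(E_{t_0})\ge m_1-\epsilon$. Choose an integer $n$ with $1+1/n\le2^{\delta/4}$, and put $t=t_0/(1+nt_0)$. By (5), $\Phi(E_t)\ge m_1-\epsilon$. Let $w_1,\dots,w_r$ be the weights in fixed representations of $a,a',t_0$, and let $\Gamma$ be generated by them and 2.

For a large integer $M$, form a list $P$ of $2r+1$ levels. It contains $2^{-M}$ and, for each $i$ and each sign, the number in $[1/4,1/2)$ that is $w_i^{\pm M}$ times a power of 2. Put
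$$T=U+\frac t{2r+2}\Big(D+\sum_{p\in P}\langle p\rangle\Big).$$
This source has type 1, and $\Phi(T)\ge m_1-\epsilon$ by (M). In $E_a\boxplus T=aT^\#D+\theta T$, raise the second term to level $1/2$. By (4) and (5),
$$\Phi(E_a)\le\Phi(E_{a''})+\epsilon,\qquad a''=\frac a{1+t}\Big(1+\frac t{(2r+2)\theta}\sum_{p\in P}[p]\Big).$$
It suffices to find $M$ such that $\log\chi(a''/a')\ge\delta/4$ for every character. Proposition 1 then gives $a''-a'\in\mathcal K$, and we apply (5) and let $\epsilon\to0$.

Write $\chi(2)=2^\beta$ and $\chi(w_i)=w_i^\beta2^{e_i}$ for the values of $\chi$ on the generators. Set
$$\alpha=\max(\beta,0),\qquad\sigma=\max(\alpha-\beta,|e_1|,\dots,|e_r|),\qquad z=\frac{at}{(2r+2)\theta(1+t)a'}.$$
Comparing term by term gives $\lambda>0$, independent of $\chi$ and $M$, such that for $x=a/a'$ and $x=z$,
$$|\log\chi(x)-\log x(\alpha)|\le\lambda\sigma,\qquad|\log x(\alpha)|\le\lambda(1+\alpha).$$
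Let $\eta=\delta/(2\lambda)$. There are two cases.

- If $\sigma\le\eta(1+\alpha)$, then $\log\chi(a/a')\ge\delta/2$. Since $\chi(t)\le1/n$, the required bound follows.
- If $\sigma>\eta(1+\alpha)$, then $\log\chi(z)\ge-\lambda(1+1/\eta)\sigma$. By construction, some $p\in P$ has $\log\chi(p)\ge M\sigma-2\alpha\ge(M-2/\eta)\sigma$. Since $\chi(a''/a')\ge\chi(z)\chi(p)$ and $\sigma>\eta$, one large $M$ serves for all these characters. ∎

**Lemma 3.** *There is a nonnegative measure $\nu$ on $[0,\infty]$, of mass $m_1-m_0$, such that $\Phi(E_a)=m_0+\int H_\alpha(E_a)\,d\nu(\alpha)$ for all $a$.*

*Proof.* (I) We first describe the *profile* $h_a(\alpha)=H_\alpha(E_a)$. For finite $\alpha$,
$$h_a=\int_0^1\frac{\theta^s}{a+\theta^s}\,ds,\tag{6}$$
and $h_a(\infty)$ is the point of $[0,1]$ nearest to $-\lim_{\alpha\to\infty}\alpha^{-1}\log a(\alpha)$. If $h_a<h_{a'}$ everywhere, then $\log(a/a')/(1+\alpha)$ is positive and has a positive limit. Lemma 2 gives
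$$h_a<h_{a'}\text{ on }[0,\infty]\quad\Longrightarrow\quad\Phi(E_a)\le\Phi(E_{a'}).\tag{7}$$

By (3), $1+1/a$ is multiplicative under $\boxminus$, and $1+a/\theta$ under $\boxplus$. Hence profile values $x,y$ become $f_\alpha(x,y)$ and $x+y-f_\alpha(x,y)$, where
$$q(f_\alpha(x,y))=q(x)q(y),\qquad q(x)=\frac{\theta^x-\theta}{1-\theta},$$
with limits $f_1=x+y-xy$ and $f_\infty=\min(x+y,1)$. The function $f$ is jointly continuous on $[0,\infty]\times[0,1]^2$. At infinity this follows from $\max(\theta,\theta^{x+y})\le\theta^{f}\le\theta+\theta^{x+y}$ for $\alpha>1$. Also $f_\alpha(x,y)\ge x$, with equality only if $x=1$ or $y=0$.

(II) Next, we show that $m^*=\inf\{\Phi(E_a):h_a>0\text{ on }[0,\infty]\}$ equals $m_0$. By (7), $\limsup\Phi\le m^*$ along any sequence whose profiles tend uniformly to 0. Call such a sequence *minimal* if $\Phi\to m^*$. By (C), replacing each term $E$ of a minimal sequence by $E\boxplus E$ gives another minimal sequence.

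The sequence $a_k=k[2^{-1/k}]$, $k\ge3$, is minimal: its profiles are positive and decrease to 0, uniformly by Dini's theorem. After $n$ replacements, its parameters are at least
$$\theta(a_k/\theta)^{2^n}\ge\theta\,2^{2^{n-1}(1+\alpha)}.$$
For any fixed $a'$ and large $n$, Lemma 2 therefore gives $m^*\le\Phi(E_{a'})$. Thus $m^*=m_0$, and $\Phi(E_a)\to m_0$ whenever $h_a\to0$ uniformly.

The map $a\mapsto\theta/a$ exchanges the two operations and replaces $h_a$ by $1-h_a$. The same argument, applied to $-\Phi(E_{\theta/a})$, shows that $m_1=\sup\{\Phi(E_a):h_a<1\}$, and that $\Phi(E_a)\to m_1$ whenever $h_a\to1$ uniformly.

(III) Let $\mathcal H$ consist of the profiles and the constants 0 and 1. Define $\varphi(h_a)=\Phi(E_a)-m_0$, $\varphi(0)=0$ and $\varphi(1)=m_1-m_0$. The two operations preserve $\mathcal H$ and conserve $\varphi$. We claim that for each $\epsilon>0$ there is $\delta>0$ such that, on $\mathcal H$,
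$$h\le h'+\delta\quad\Longrightarrow\quad\varphi(h)\le\varphi(h')+2\epsilon.\tag{8}$$
By (II), choose $h_b>0$ with $\Phi(E_b)\le m_0+\epsilon$, and $h_c<1$ with $\Phi(E_c)\ge m_1-\epsilon$. At every order,
$$x+h_c-f_\alpha(x,h_c)<f_\alpha(x',h_b)$$
whenever $x\le x'$. By compactness this persists for $x\le x'+2\delta$, for some $\delta>0$. So $h_a\le h_{a'}+2\delta$ implies $\Phi(E_a\boxplus E_c)\le\Phi(E_{a'}\boxminus E_b)$ by (7). Now (4) gives (8) for profiles, and the limits in (II) extend it to the constants.

(IV) Finally, we sort. Take a list of $N$ members of $\mathcal H$, with sum $S$. Apply the transformation cyclically at positions $(1,2),\dots,(N-1,N)$, placing the $\boxminus$ output on the left. This preserves $S$ and the total of $\varphi$.

At each order, the partial sums of the list are nondecreasing in time, so they converge. The limit is fixed by every step. By (I), it has the form $(1,\dots,1,x,0,\dots,0)$. The $i$th partial sum therefore tends to $\min(i,S)$, uniformly by Dini's theorem. The $i$th entry tends uniformly to $\min(i,S)-\min(i-1,S)$, which is nondecreasing in $S$. Sorting two lists, padded with zeros to equal length, and applying (8), we obtain
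$$\sum_ih^{(i)}\le\sum_i h'^{(i)}\quad\Longrightarrow\quad\sum_i\varphi(h^{(i)})\le\sum_i\varphi(h'^{(i)}).$$

We conclude as in [10]. The map $\varphi$ extends to a positive linear functional on the rational span of $\mathcal H$, with supremum norm bound $\varphi(1)$. By continuity and the Hahn–Banach theorem, it extends to $C[0,\infty]$ with norm $\varphi(1)$. Such an extension is positive, and the Riesz representation theorem gives $\nu$. ∎

### C. Sources with Intermediate Levels

For a formal sum $C$, put $\|C\|=\sup_{\alpha\ge0}|C|/\theta$, which may be infinite. Let $L=8(m_1-m_0)+1$.

**Lemma 4.** *There is a conservation law $\tilde\Phi$ that equals $\Phi$ on type 1, such that*
$$\Psi=\tilde\Phi-m_0-\int H_\alpha\,d\nu$$
*vanishes on all sources $bD+b'U$, and*
$$|\Psi(W+C)-\Psi(W)|\le L\,\big\|C/|W|\big\|.\tag{9}$$
*The same bound holds for $\tilde\Phi$.*

*Proof.* Let $W$ have type 1 and $C\ne0$. By (M) and (3),
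$$\Phi(W\boxplus E_a)\le\Phi(W+C)\le\Phi(W\boxminus E_{a'}),\qquad a=\frac{\theta|C|}{W^\#},\quad a'=\frac{|W|}{|C|}.$$
By (6), $h_{a'}\le2/a'$ and $1-h_a\le a/\min(1,\theta)$. Both are at most $4\|C/|W|\|$. Lemma 3 and (4) now give the bound (9) for $\Phi$, with constant $4(m_1-m_0)$. The same argument gives it for $H_\alpha$, with constant 4 and for all $W$, because $0\le H_\alpha\le1$.

For arbitrary $W$, the source $W^{(n)}=W+\frac1n\theta^2|W|(D+U)$ has type 1. The bound just proved shows that $\tilde\Phi(W)=\lim\Phi(W^{(n)})$ exists and equals $\Phi(W)$ on type 1. Condition (M) passes to the limit. So does the bound, since $(W+C)^{(n)}=W^{(n)}+C^{(n)}$ and $|C^{(n)}|/|W^{(n)}|=|C|/|W|$.

For either operation $\circ$, bilinearity gives $V^{(n)}\circ W^{(n)}=V\circ W+R_n$, where
$$\frac{|R_n|}{\theta\,|V\circ W|}\le\frac{\max(\theta,1/\theta)}\theta\Big((1+2\theta^2/n)^2-1\Big)=O(1/n)$$
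uniformly in $\alpha$. So (C) also passes to the limit. Finally, $\Psi$ vanishes on erasure sources by Lemma 3, and on $D$ and $U$ by (9). ∎

In particular, $\Psi$ obeys the *splitting identity*
$$\Psi(W)=\Psi(W\boxminus E_a)+\Psi(W\boxplus E_a).\tag{10}$$
The next lemma shows that $\Psi$ sees the weights only at the Shannon order.

**Lemma 5.** *There is a bounded function $j$, with $j(0)=j(1/2)=0$, such that $\Psi(W)=\sum_yw_y\,j(p_y)$ for every source.*

*Proof.* (I) We first linearize at $U$. For $\|C\|<\infty$, let $u(C)=\Psi(U+C)$. We have
$$\begin{aligned}(U+C)\boxplus(U+C')&=\theta(U+C+C')+C\boxplus C',\\(U+C)\boxminus(U+C')&=(1+|C|+|C'|)U+C\boxminus C'.\end{aligned}$$
By (C) and (9), $|u(C+C')-u(C)-u(C')|\le4L\|C\|\|C'\|$. Following Hyers' method [15], put $J(C)=\lim2^nu(2^{-n}C)$. Consecutive terms differ by at most $L2^{-n}\|C\|^2$, so the limit exists. It is additive, and
$$|J(C)|\le L\|C\|,\qquad|u(C)-J(C)|\le2L\|C\|^2,\qquad J(cD)=J(cU)=0.\tag{11}$$

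Now let $b\in\mathcal K$ be nonzero and $\|C\|\le1$. Apply (10) to $W=U+C$ with $a=b\theta/W^\#$. By (3),
$$\Psi(bD+U+C)=u(C)-u(xC),\qquad x=\frac b{1+b+e},$$
where $1+e=(1+|C|)(1+C^\#/\theta)$. Here $e\in\mathcal K$ and $e\le8\|C\|$. Moreover,
$$1-x=\frac1{1+b}+\frac{be}{(1+b)(1+b+e)},$$
and the last term belongs to $\mathcal K$ and is at most $e$. Hence (11) gives
$$\Psi(bD+U+C)=J\Big(\frac C{1+b}\Big)+O(\|C\|^2).\tag{12}$$

(II) Call $C$ *light* if $|C|/\theta^2$ is bounded. For light $C$, take $W=D+U+C/n$. Then
$$\begin{aligned}W\boxminus E_1&=D+3U+(C+|C|U)/n,\\W\boxplus E_1&=(1+2\theta)D+\theta U+(\theta C+C^\#D)/n.\end{aligned}$$
Divide these sources by $3$ and $\theta$, respectively, and evaluate the three terms of (10) by (12). Multiplying by $n$ and letting $n\to\infty$ gives
$$J(C/2)=J(C/4)+J\Big(\frac{\theta C}{1+3\theta}\Big).$$
Replacing $C$ by $4(1+3\theta)C$ and using additivity, we find
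$$J(\theta C)=J(C)\quad\text{for every light }C.\tag{13}$$

This singles out $\alpha=1$, the only order at which $\theta=1$. Indeed, let
$$\rho=\frac{4\theta}{(1+\theta)^2}\in\mathcal K.$$
By (13), both $J(C)$ and $J(\rho C)$ equal $4J(C/(1+\theta)^2)$. Also $\rho(1)=1$, while $\rho$ is bounded by a constant less than 1 outside any neighborhood of 1. Therefore
$$|J(C)|\le L\lim_n\|\rho^nC\|=L\,|C|(1).\tag{14}$$

Fix $p$ and write $J_p(c)=J(c\langle p\rangle)$. For nonzero $c,c'$ that are $O(\theta^2)$, put $s=c+c'$, $x=c/s$ and $s_k=\binom nkx^k(1-x)^{n-k}s\in\mathcal K$. Then $\sum s_k=s$ and $\sum\frac kns_k=c$. By (14),
$$|J_p(c)-x(1)J_p(s)|\le L\sum_k\Big|\frac kn-x(1)\Big|s_k(1)\le\frac{L\,s(1)}{2\sqrt n}.$$
Thus $J_p(c)/c(1)=J_p(s)/s(1)$, and likewise for $c'$. We conclude that $J_p(c)=j(p)c(1)$ for all such $c$, where $|j|\le L$ and $j(0)=j(1/2)=0$.

(III) Let $\Lambda(W)=\sum_yw_yj(p_y)$. By (3) at $\alpha=1$, it satisfies (10). So does $\Delta=\Psi-\Lambda$, and we must show that $\Delta=0$.

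Split $W$ using $a=[2^{-1/2}]$. Up to scalars, its children are $W+|W|U/a$ and $W+aW^\#D/\theta$. The first multiplies $|W|$ by at least $2^{\alpha/2}$, and the second multiplies $W^\#$ by at least $2^{\alpha/2-1}$. Neither decreases either quantity. In eleven generations, one kind of step occurs at least six times. Since $2^{-\alpha}\le W^\#/|W|\le2$, every eleventh-generation descendant $W'$ has $|W'|\ge2^{2\alpha-7}|W|$. It therefore suffices to treat
$$W=bD+b'U+C,\qquad|W|=1,\qquad C\text{ light}.$$

Put $M_k=(1+1/n)^k-1$ and $V_k=W+M_kW^\#D$. Splitting $V_k$ with $a=\theta/n$ gives
$$\Delta(V_k)=\Delta(V_{k+1})+\Delta(U+C_k),\qquad C_k=\frac{\theta V_k}{n|V_k|}.$$
Here $\|C_k\|=1/n$. By (II), $J(C_k)=\Lambda(V_k)/n$, while $\Lambda(U+C_k)=\Lambda(V_k)/(n+1)$. So (11) gives $\Delta(U+C_k)=O(n^{-2})$, uniformly in $k$.

Take $k=\lceil n^{3/2}\rceil$ and let $n\to\infty$. Then $\Delta(W)-\Delta(V_k)\to0$ and $M_k\to\infty$. Hence $\Lambda(V_k)\to0$. Since $W^\#\ge\theta/2$, (9) also gives
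$$|\Psi(V_k)|\le\frac{2L}{M_k}\sup_\alpha\frac{|C|}{\theta^2}\to0.$$
Therefore $\Delta(W)=0$. ∎

### D. Recursive Transformation and the Classification

Let $W_0=W$, and let $W_{n+1}$ be $W_n\boxminus W_n$ or $W_n\boxplus W_n$ with equal probability. Any functional satisfying (C) is a martingale along this process. We say that it *polarizes* if, for every source, it converges almost surely to a limit in $\{0,1\}$.

**Theorem 1.** *A real function on binary sources with finite side information satisfies (C) and (M) if and only if it has the form (1), with $\mu$ a finite nonnegative Borel measure on $[0,\infty]$, $b_{\rm e},b_{\rm w}\ge0$, and $g:\{0,1,2,3\}\to\mathbb R$ nondecreasing. The representation is unique.*

*Proof.* Sufficiency is Lemma 1. Let $\Phi$ be a conservation law.

(I) Put $\kappa(p)=j(p)+\nu(\{1\})H_1(\langle p\rangle)$. By Lemma 5,
$$\tilde\Phi=m_0+\int_{\alpha\ne1}H_\alpha\,d\nu+G,\qquad G(W)=\sum_yw_y\kappa(p_y).$$
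The functional $G$ satisfies (C), and $\kappa(0)=0$. For $\alpha\ne1$ we have $H_\alpha(U+\rho^n\langle p\rangle)\ge h_{\rho^n}(\alpha)\to1$. Thus $\tilde\Phi(U+\rho^n\langle p\rangle)$ tends to a constant plus $\kappa(p)/2$, and (M) shows that $\kappa$ is nondecreasing.

For two copies of $\langle p\rangle$, (C) reads
$$2\kappa(p)=\kappa(p*p)+(1-p*p)\,\kappa\Big(\frac{p^2}{1-p*p}\Big)+(p*p)\,\kappa(1/2).$$
Letting $p\uparrow1/2$ shows that $\kappa$ is continuous at $1/2$.

Start the process at $\langle p\rangle$ with $p>0$, so that all levels stay positive. The Shannon entropy polarizes, with limit 1 having probability $H_1(\langle p\rangle)$ [2]. When its limit is 0, the level of a random output tends to 0 in probability, and $G(W_n)\to\kappa(0^+)$. When its limit is 1, $G(W_n)\to\kappa(1/2)$. Taking expectations,
$$\kappa(p)=\kappa(0^+)+\big(\kappa(1/2)-\kappa(0^+)\big)H_1(\langle p\rangle).$$
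So $G$ is a nonnegative combination of $H_{\rm e}$ and $H_1$. Hence $\tilde\Phi=m_0+\int H_\alpha\,d\mu+b_{\rm e}H_{\rm e}$, with $\mu\ge0$ and $b_{\rm e}\ge0$.

(II) The difference $\Xi=\Phi-\tilde\Phi$ satisfies (C) and vanishes on type 1. Let $W$ have type 2. Then $W\boxplus E_a$ has type 1, so (3) gives $\Xi(W+cU)=\Xi(W)$ for all $c\in\mathcal K$. Since $\tilde\Phi(U)=m_1$, Lemma 4 yields
$$\Xi(W)=\lim_n\Phi(W+n|W|U/\theta)-m_1.$$
Therefore $\Xi$ satisfies (M) within type 2. Comparison with $E_{\theta/n}$ and with $U$ gives $0\le\Xi(W)\le\Phi(U)-m_1$.

Let $p$ be the least level of $W$. Lowering all levels to $p$ gives $\Xi(W)\ge\Xi(\langle p\rangle)$. Raising all other levels to $1/2$ gives the reverse inequality. Hence $\Xi=\xi(H_{\rm w})$ on type 2, for a bounded nondecreasing function $\xi$ on $(0,1)$.

A $\boxminus$ step sends $m=2^{-H_{\rm w}}$ to $m^2+(1-m)^2$, which is less than $m$ for $1/2<m<1$. Since the expected absolute increments of a bounded martingale tend to 0, $H_{\rm w}$ polarizes. The process stays in type 2, so taking expectations gives
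$$\xi(x)=(1-x)\xi(0^+)+x\,\xi(1^-).$$
Thus (1) holds with $b_{\rm w}=\xi(1^-)-\xi(0^+)$ and
$$g(0)=\Phi(D),\quad g(1)=m_0,\quad g(2)=m_0+\xi(0^+),\quad g(3)=m_0+\Phi(U)-m_1-b_{\rm w}.$$
The bounds on $\Xi$, together with $\Phi(D)\le m_0$, show that $g$ is nondecreasing.

(III) It remains to prove uniqueness. On erasure sources, (1) reads $g(1)+\int h_a\,d\nu'$, where $\nu'=\mu+b_{\rm e}\delta_1$. Its infimum is $g(1)$. For rational $r>0$ and $a=(r[1/2])^n$, the profile tends to 0 for $\alpha<\log r$ and to 1 for $\alpha>\log r$. Letting $n\to\infty$ and then $\log r\downarrow s$ determines $\nu'(\{\alpha>s\})$ for every real $s$, and hence $\nu'$.

A type 1 source with $H_{\rm e}\ne H_1$ then determines $b_{\rm e}$. The sources $\langle p\rangle$ determine $b_{\rm w}$ and the remaining values of $g$. ∎

We can now say in what sense the list in [3] is complete. Call $\Phi$ *normalized* if $\Phi(D)=0$ and $\Phi(U)=1$. Call it *continuous* if it is continuous in $P_{X,Y}$ on the closed simplex of each fixed alphabet.

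**Corollary 1.** *Let $\Phi$ be a normalized conservation law.*

1. *It is continuous if and only if $\Phi=\int H_\alpha\,d\mu$ for a probability measure $\mu$ on $(0,\infty]$.*
2. *It polarizes if and only if it is one of $H_\alpha$ $(0\le\alpha\le\infty)$, $H_{\rm e}$, $H_{\rm w}$, or $\mathbf 1\{\tau\ge i\}$ $(i=1,2,3)$.*

*In particular, it has both properties exactly when $\Phi=H_\alpha$ for some $\alpha\in(0,\infty]$.*

*Proof.* 1) Continuity along $\langle\epsilon\rangle\to D$ forces $\mu(\{0\})=b_{\rm e}=0$ and $g(2)=g(0)$. Continuity along $E_{[\epsilon]}\to U$ then forces $b_{\rm w}=0$ and $g(3)=g(1)$. The converse follows from dominated convergence.

2) Theorem 1 gives $\Phi=\int F\,d\pi(F)$ for a probability measure $\pi$ on the stated list. Each $F$ is a martingale, and $x(1-y)\ge(x-y)^+$ on $[0,1]^2$. Hence
$$\mathbb E\big[\Phi(W_n)(1-\Phi(W_n))\big]\ge\iint(F(W)-F'(W))^+\,d\pi(F)\,d\pi(F').$$
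If $\Phi$ polarizes, then for each $W$ the value $F(W)$ is $\pi$-almost surely constant. The source $\langle1/4\rangle$ separates the list except within the groups $\{H_\infty,H_{\rm w}\}$ and $\{H_0,H_{\rm e},\mathbf 1\{\tau\ge1\},\mathbf 1\{\tau\ge2\}\}$. On $E_{[1/2]}$ these take the values $1,0$ and $\log\frac32,\frac23,1,0$. So $\pi$ is a point mass.

Conversely, $H_\alpha$ polarizes for $0<\alpha<\infty$ by [3] and [8, Sec. V]. The functionals $H_0$ and $H_{\rm e}$ follow the recursions $f_0$ and $f_1$ on every source, so they polarize too. The indicators are constant along the process, and $H_{\rm w}$ was treated above.

For $H_\infty$, scale the largest weight to 1 and put $m=2^{-H_\infty(W)}$. The two joint masses $s\ge t$ of any output satisfy $s\le m$ and $s+t\le1$. By the Cauchy–Schwarz inequality,
$$2^{-H_\infty(W\boxminus W)}\le\max(s^2+t^2)\le m^2+(1-m)^2.$$
The argument used for $H_{\rm w}$ applies. ∎

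**Corollary 2.** *Let $F$ be a real function on binary-input symmetric channels with finite output. Suppose that $F$ does not increase under degradation and is conserved by the polar transformation of every pair of channels. Then $F$ is a constant plus a nonnegative combination of the capacity $1-H_1$, the quantities $1-H_{\rm e}$ and $1-H_{\rm w}$, and the three indicators $\mathbf 1\{\tau<i\}$, all evaluated with uniform input.*

*Proof.* Associate with a source the channel that uses $\mathrm{BSC}(p_y)$ with probability $w_y$ and reveals $y$. Every symmetric channel is equivalent to one of these, and by (2) the transformations correspond up to equivalence. Raising levels degrades the channel, so $-F$ defines a conservation law.

The sources $E_\rho$ and $E_1$ both give an erasure channel with erasure probability $1/2$. They agree in $H_1$, $H_{\rm e}$, $H_{\rm w}$ and $\tau$, whereas $H_\alpha(E_\rho)>H_\alpha(E_1)$ for every $\alpha\ne1$. Hence $\mu$ is concentrated at 1. ∎

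Here $1-H_{\rm e}$ is Nasser's zero-undetected-error capacity of generalized polar codes under successive cancellation [9].

### E. An Example of the Two Min-Entropies

In [3], the fraction of truly completely noisy sub-channels is identified with $H_\infty$. There is a stronger possible meaning of that phrase: every posterior of the sub-channel should tend to $1/2$. This says that $H_{\rm w}(W_n)\to1$. Since $H_{\rm w}$ is conserved and polarizes, the fraction under this reading is exactly $H_{\rm w}(W)$.

The two fractions can be as far apart as possible. For the erasure channel with erasure probability $1/2$ and uniform input, $H_\infty=1$ and $H_{\rm w}=0$. Every sub-channel has a uniform posterior at a most likely output, yet every sub-channel also has outputs that reveal the bit.

## III. A Discussion on the Assumptions

Condition (C) must be imposed on distinct inputs. The functional $\mathbf 1\{\tau\ge2\}H_1$ satisfies (M), and it satisfies (C) when $V=W$, because the type does not then change. It is not of the form (1). Its vanishing on type 1 would force $\mu=0$ and $b_{\rm e}=0$, but $H_1$ is not a function of $H_{\rm w}$ on type 2.

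Condition (M) cannot be replaced by continuity, even if signed mixtures are allowed. The derivative $\partial_\alpha H_\alpha$ at $\alpha=2$ is continuous and satisfies (C). By (6), it is unbounded on the erasure sources with $a=(4[1/2])^n$. Every finite signed mixture of the terms in (1) is bounded.

## IV. Concluding Remarks

For binary sources with finite side information, the noise-monotone quantities conserved by the polar transformation of every pair are generated by the conditional Rényi entropies and five discontinuous functionals. Two extensions remain open here. One is to larger source alphabets, where the outputs are no longer ordered by a single level. The other is to side information on infinite alphabets, where the entropies of small order may be undefined.

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

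[2] E. Arıkan, "Source polarization," in *Proc. IEEE ISIT*, 2010.

[3] M. Zheng, L. Liu, and C. Ling, "On the polarization of Rényi entropy," arXiv:1907.06423, 2019.

[4] P. Jizba and T. Arimitsu, "The world according to Rényi: thermodynamics of multifractal systems," *Ann. Phys.*, vol. 312, 2004.

[5] M. Alsan and E. Telatar, "Polarization improves $E_0$," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[6] E. Arıkan, "Varentropy decreases under the polar transform," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[7] N. Goela and M. Raginsky, "Channel polarization through the lens of Blackwell measures," arXiv:1809.05073, 2018.

[8] C. Hirche, "Rényi bounds on information combining," arXiv:2004.14408, 2020.

[9] R. Nasser, "Erasure schemes using generalized polar codes: Zero-undetected-error capacity and performance trade-offs," arXiv:1602.06690, 2016.

[10] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

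[11] R. Rubboli, E. Haapasalo, and M. Tomamichel, "A complete characterisation of conditional entropies," arXiv:2601.23213, 2026.

[12] Z. Daróczy, "On the general solution of the functional equation $f(x+y-xy)+f(xy)=f(x)+f(y)$," *Aequationes Math.*, vol. 6, 1971.

[13] D. Handelman, "Positive polynomials and product type actions of compact groups," *Mem. Amer. Math. Soc.*, vol. 54, no. 320, 1985.

[14] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljschr. Naturforsch. Ges. Zürich*, vol. 73, 1928.

[15] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Nat. Acad. Sci. USA*, vol. 27, 1941.
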